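\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{An epidemic read backwards from its first detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a homogeneously mixing $SIR$ epidemic started by one newly infected individual, with constant per capita rates of contact and detection and an arbitrary distribution of the infectious period. Trapman and Bootsma showed that, in the large population limit and given that a detection occurs, the number of infectives at the first detection is geometrically distributed.

We give a short, self-contained proof. Read backwards in time, an outbreak that is detected with $k$ infectives looks like $k$ independent outbreaks that all escape detection, and so its probability is a constant times a $k$-th power. To verify this we write down two likelihoods and compare the up-steps and down-steps of one integer-valued path.
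\end{abstract}

\section{Introduction}

\subsection{Epidemiological motivation}

Control of an outbreak can begin only when a first case has been noticed. The number of individuals who are infectious at that moment determines how large the task is. Trapman and Bootsma \cite{TB} found that in the standard $SIR$ model in a large population this number is geometric, whatever the distribution of the infectious period. They derived this from a formula in queueing theory, and ended their paper by asking for an intuitive explanation. The proof in this paper is elementary and supplies such an explanation.

\subsection{The stochastic processes}

In a large population the early epidemic is a branching process, in which infections are births and recoveries are deaths. Individuals have independent lifetimes. While alive they give birth at rate $\lambda$ and are detected at rate $\delta$.

Suppose that $k$ individuals are alive at the first detection, and run time backwards from that moment. Deaths turn into births and births into deaths. We see a population that starts with $k$ individuals and dies out without being detected. The likelihood of the forward history has a factor for each birth, namely the number of possible parents. The likelihood of the backward history has such a factor for each death. These two products differ only by the factor $(k-1)!$, because the population size crosses each level alternately upwards and downwards. The backward population is therefore again a branching process. Its $k$ families are independent, which gives the geometric law.

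\subsection{Earlier work}

The proof in \cite{TB} changes time to obtain an $M/G/1$ queue with processor sharing and then quotes Kitaev's transform formula for the transient queue length \cite{Kit}. That this queue is geometric at an exponential time was noted by Kella, Zwart and Boxma \cite{KZB}. Fralix and Zwart \cite{FZ} extended the result to all symmetric service disciplines, using time reversal of regenerative processes and a clearing model.

The shortest probabilistic proof that we know of is due to Lambert and Trapman \cite[Section 2.1]{LT}. It starts from Lambert's theorem \cite{Lam} that the contour of the truncated family tree is a reflected L\'evy process. The contour is cut into excursions at a fixed height, the first and last pieces are joined by an inverse Vervaat transformation, and the height is integrated out. Formula \eqref{power} below appears there with its constant expressed through a L\'evy passage time, and their method also describes the whole stopped tree. Our proof needs no coding of the tree, no excursion theory, and no transform of the population size, not even its law at a fixed time.

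Reversing a branching process is not a new idea. Closest to our argument is a lemma of Aldous and Popovic \cite[Lemma 8 of the arXiv version]{AP}. They compare path densities to reverse a critical Markov birth-death process with a uniform prior on its time of origin; see \cite{IHJ} for unequal birth and death rates. For general lifetimes, D\'avila Felipe and Lambert \cite{DL} reverse certain forests at a fixed time. They too keep the life intervals and change the parentage, but their proof uses contours and L\'evy duality. Our contribution is the observation that a direct comparison of densities works for arbitrary lifetimes at the first detection, and that it proves the theorem of \cite{TB} at once.

\subsection{Outline of the paper}

Section \ref{secdef} defines the processes. Section \ref{secmain} states and proves the theorem, with the time reversal in Sections \ref{seccount} and \ref{secdist}. Section \ref{secapp} recovers two related results, including the queueing formula on which \cite{TB} relies. Section \ref{seclim} discusses the limits of the method.

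\section{Definitions and notation}\label{secdef}

Throughout, $\lambda,\delta>0$, and $L$ is a random variable with an arbitrary distribution $\mu$ on $(0,\infty]$. Atoms are allowed, also at $\infty$, and no moments are assumed. We put $e^{-\infty}=0$, and empty products equal $1$.

\subsection{The $SIR$ epidemic with detections}

The population has size $n\geq 2$. At time $0$ one individual becomes infectious and the others are susceptible. Each infective makes contacts at rate $\lambda$, each time with a uniformly chosen one of the other $n-1$ individuals. A susceptible who is contacted becomes infectious. Infectious periods are independent copies of $L$ and are followed by permanent immunity. Each infective is detected at rate $\delta$. We write $I^{(n)}(t)$ for the number of infectives and $D^{(n)}$ for the time of the first detection, with $D^{(n)}=\infty$ if there is none.

\subsection{The branching process}

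Individuals behave independently and have lifetimes distributed as $L$. During its life an individual gives birth, and is detected, at the points of independent Poisson processes with rates $\lambda$ and $\delta$. Let $Z(t)$ be the number alive at time $t$, and let $D\leq\infty$ be the time of the first detection. Under $\PP$ there is one ancestor, born at time $0$. For $a=(a_1,\dots,a_k)\in(0,\infty)^k$, under $\PP_a$ there are $k$ ancestors born at time $0$, with the prescribed lifetimes $a_1,\dots,a_k$. We use three standard facts.

\paragraph{The likelihood.}
Draw the lifetimes in advance, assign them in order of birth, and condition on them. Call births and detections \emph{events}. They occur at rates $\lambda Z(t-)$ and $\delta Z(t-)$, and between events $Z$ evolves deterministically. Multiplying the densities of the successive waiting times shows that a given finite list of events, with no others up to time $t\le\infty$, has density
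\begin{equation}\label{lik}
(\text{product of the rates at the listed events})\times\exp\Big(-(\lambda+\delta)\int_0^t Z(s)\,ds\Big).
\end{equation}

\paragraph{The number of births.}
Each event is a birth with probability $r=\lambda/(\lambda+\delta)$, whatever the past. So the number $B$ of births in $(0,D)$ is almost surely finite, and
\begin{equation}\label{births}
\PP(B\geq j)\leq r^j .
\end{equation}
An immortal individual is eventually detected. Hence on $\{D=\infty\}$ there are almost surely only finitely many individuals, all with finite lifetimes. This also holds under $\PP_a$.

\paragraph{Escaping detection.}
Put
\[
\pi=\PP(D=\infty),\qquad \theta=\delta+\lambda(1-\pi),\qquad p=\delta/\theta .
\]
An individual is detected at rate $\delta$. At rate $\lambda(1-\pi)$ it has a child that is detected or has a detected descendant. Together these form a Poisson process of rate $\theta$, so the family of an individual with lifetime $\ell\le\infty$ escapes detection with probability $e^{-\theta\ell}$. Therefore
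\begin{equation}\label{escape}
\PP_a(D=\infty)=\prod_{i=1}^k e^{-\theta a_i}\qquad\text{and}\qquad \pi=\EE(e^{-\theta L})<1 .
\end{equation}
The function $x\mapsto\EE(e^{-(\delta+\lambda(1-x))L})-x$ is convex on $[0,1]$ and negative at $1$, so $\pi$ is its only zero in $[0,1]$. Thus $\pi$ and $p$ are the parameters of \cite{TB}.

\section{The number of infectives at the first detection}\label{secmain}

\begin{theorem}[Trapman and Bootsma]\label{main}
For all $\lambda,\delta>0$, every distribution of $L$ on $(0,\infty]$ and every $k\geq1$,
\[
\lim_{n\to\infty}\PP\big(I^{(n)}(D^{(n)})=k\mid D^{(n)}<\infty\big)
=\PP\big(Z(D)=k\mid D<\infty\big)=p(1-p)^{k-1}.
\]
\end{theorem}

The first equality is a routine coupling, given in Section \ref{seccoup}. The second is the substance of the theorem and is proved in Sections \ref{seccount} and \ref{secdist}.

\subsection{From the epidemic to the branching process}\label{seccoup}

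We use the usual labelling construction, as in Ball and Donnelly \cite{BD}. Give the ancestor the label $1$. Give each newborn a label chosen uniformly from those in $\{1,\dots,n\}$ that differ from its parent's. Go through the births in time order, deleting a newborn and its descendants whenever an earlier undeleted individual has the same label. What remains is the epidemic.

If no label has been repeated so far, the $j$-th birth repeats one with probability $(j-1)/(n-1)$. By \eqref{births}, the probability of a repetition before $D$ is at most
\[
\sum_{j\geq1}\frac{j-1}{n-1}\,r^j=\frac{\lambda^2}{\delta^2(n-1)} .
\]
Without such a repetition, $D^{(n)}=D$ and the two processes agree up to that time. Since $\PP(D<\infty)=1-\pi>0$, the first equality follows.

\subsection{Counting steps}\label{seccount}

Fix $k\geq1$. A \emph{history} is a list of $k+m$ bounded open intervals, $m\geq0$, of the form
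\[
(0,a_1),\dots,(0,a_k),\qquad (y_1,y_1+\ell_1),\dots,(y_m,y_m+\ell_m),
\]
with all $a_i,y_j,\ell_j>0$ and with distinct non-zero endpoints. For any given $\ell_j$, the last condition excludes only a Lebesgue null set of $(a,y)$. Let $S$ be the total length of the intervals and $N(x)$ the number of them that contain $x$. Put
\[
U=\prod_{j=1}^m N(y_j),\qquad V=\prod_{x}N(x),
\]
where $x$ runs through all right endpoints except the largest.

\begin{lemma}\label{count}
For every history, $V=(k-1)!\,U$.
\end{lemma}

\begin{proof}
As $x$ runs through $(0,\infty)$, $N(x)$ moves from $k$ to $0$. It steps up by one at each $y_j$ and down by one at each right endpoint. Because the intervals are open, its value at a step is the lower of the two levels involved.

The steps between levels $h$ and $h+1$ alternate in direction. So there is one more down than up if $0\le h<k$, and there are equally many if $h\geq k$. Hence the values of $N$ at the right endpoints are, with multiplicity, its values at the $y_j$ together with $0,1,\dots,k-1$. Remove the $0$ belonging to the largest right endpoint, and multiply the rest.
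\end{proof}

\subsection{The distribution of $Z(D)$}\label{secdist}

We read a history in both directions. Write $d\nu_m=\prod_{j=1}^m dy_j\,\mu(d\ell_j)$, a measure on $(0,\infty)^{2m}$. All integrands below are non-negative, so sums and integrals may be interchanged.

\paragraph{From left to right.}
Regard the intervals as the lives of all individuals under $\PP_a$, on the event $\{D=\infty\}$. The birth at time $y_j$ has rate $\lambda N(y_j)$, and $\int_0^\infty Z=S$. By \eqref{lik},
\begin{equation}\label{back}
\PP_a(D=\infty)=\sum_{m\geq0}\frac1{m!}\int \lambda^m\,U\,e^{-(\lambda+\delta)S}\,d\nu_m .
\end{equation}
The factor $1/m!$ appears because the integrand is symmetric in the pairs $(y_j,\ell_j)$ and we have dropped the ordering $y_1<\dots<y_m$.

\paragraph{From right to left.}
Now work under $\PP$. Suppose that $M=k+m$ individuals are born before $D=t$, at times $0=t_1<\dots<t_M$, with lifetimes $L_1,\dots,L_M$, and that $k$ of them are alive at $t$. Measure time backwards from $t$ by putting $x_i=t-t_i$. The map $(t_2,\dots,t_M,t)\mapsto(x_1,\dots,x_M)$ is a bijection onto $\{x_1>\dots>x_M>0\}$ and preserves Lebesgue measure.

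The life of individual $i$ up to time $t$ becomes the interval $(0,x_i)$ if it is still alive, and $(x_i-L_i,x_i)$ otherwise. These intervals form a history. Its right endpoints are the births, the largest being that of the ancestor. For $i\geq2$ the birth at $t_i$ has rate $\lambda Z(t_i-)=\lambda N(x_i)$. The detection has rate $\delta k$, and $\int_0^tZ=S$. So the density \eqref{lik} equals
\[
\delta k\,\lambda^{M-1}\,V\,e^{-(\lambda+\delta)S}.
\]

We integrate this against $\prod_i dx_i\,\mu(dL_i)$. It is symmetric in the pairs $(x_i,L_i)$, so we may drop the ordering of the $x_i$ and take the first $k$ individuals to be the living ones. This gives a factor $\frac1{M!}\binom Mk=\frac1{k!\,m!}$. For the living, put $a_i=x_i$ and integrate out $L_i>a_i$. For the dead, put $\ell_j=L_{k+j}$ and $y_j=x_{k+j}-\ell_j$, which is a translation for fixed $\ell_j$. The result is
\begin{equation}\label{forw}
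\PP(D<\infty,\,Z(D)=k)=\sum_{m\geq0}\frac{\delta k}{k!\,m!}\iint\lambda^{k+m-1}\,V\,e^{-(\lambda+\delta)S}\,d\nu_m\prod_{i=1}^k\PP(L>a_i)\,da_i .
\end{equation}
Histories in which the population dies out too early cause no trouble in \eqref{back} or \eqref{forw}, since they have $U=V=0$.

\paragraph{Comparing the two.}
Lemma \ref{count} says that $kV/k!=U$. Substituting this in \eqref{forw} and using \eqref{back}, we obtain
\begin{equation}\label{dual}
\PP(D<\infty,\,Z(D)=k)=\frac\delta\lambda\int_{(0,\infty)^k}\PP_a(D=\infty)\prod_{i=1}^k\lambda\,\PP(L>a_i)\,da_i .
\end{equation}
By \eqref{escape} the integral is a product of $k$ equal factors, each being
\[
\lambda\int_0^\infty e^{-\theta x}\,\PP(L>x)\,dx=\frac{\lambda\,(1-\EE(e^{-\theta L}))}{\theta}=\frac{\lambda(1-\pi)}{\theta}=1-p .
\]
Hence
\begin{equation}\label{power}
\PP(D<\infty,\,Z(D)=k)=\frac\delta\lambda\,(1-p)^k,\qquad k\geq1 .
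\end{equation}
Summing over $k$ gives $\PP(D<\infty)=\delta(1-p)/(\lambda p)$, and dividing by this gives $p(1-p)^{k-1}$. Theorem \ref{main} is proved. \qed

\section{Applications}\label{secapp}

Both results in this section are known. We include them because they now take only a few lines.

\subsection{The ages of the infectives}

The variables $a_1,\dots,a_k$ in \eqref{forw} are the ages of the individuals alive at $D$, listed in random order. The comparison leading to \eqref{dual} holds for each fixed $a$. So, given $D<\infty$ and $Z(D)=k$, these ages are independent with common density
\[
\frac{\lambda}{1-p}\,e^{-\theta x}\,\PP(L>x),\qquad x>0,
\]
as found in \cite{LT}. In fact the integrands agree history by history. Given the ages $a$, the reversed life intervals therefore have the law of the life intervals under $\PP_a(\,\cdot\mid D=\infty)$. This is the precise sense in which the reversed outbreak consists of $k$ independent undetected outbreaks.

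\subsection{The $M/G/1$ queue with processor sharing}

Let customers arrive at rate $\lambda$ at an initially empty queue, with independent workloads distributed as $L$. When $Q(t)$ customers are present, each is served at speed $1/Q(t)$. Let $\tilde D$ be the first point of an independent Poisson process of catastrophes with rate $\delta$. Then
\begin{equation}\label{queue}
\PP(Q(\tilde D)=k)=p(1-p)^k,\qquad k\geq0,
\end{equation}
which is the formula that \cite{TB} takes from \cite{Kit}.

To see this, use the classical time change (see \cite{Kit,TB}): during a busy period, measure time by $\int ds/Q(s)$. On this clock each customer stays for exactly its workload, and arrivals and catastrophes have rates $\lambda Q$ and $\delta Q$. A busy period thus becomes the branching process with detections. From the empty state, an arrival precedes the catastrophe with probability $r$. The ensuing busy period ends without a catastrophe with probability $\pi$, and then the queue starts afresh. By \eqref{power}, $q_k=\PP(Q(\tilde D)=k)$ satisfies
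\[
q_k=r\pi q_k+r\,\frac\delta\lambda\,(1-p)^k
\]
for $k\geq1$. The same equation holds for $k=0$, because $r\delta/\lambda=1-r$. Multiplying by $\lambda+\delta$ gives $\theta q_k=\delta(1-p)^k$, which is \eqref{queue}.

\section{Limitations and questions}\label{seclim}

The proof uses that the total rates of birth and detection are constant multiples of the number alive. The distribution of $L$ is immaterial because reversing an interval does not change its length. If infectivity depends on age, or if there is a latent period, the rate of a birth is no longer determined by the level of $N$, and Lemma \ref{count} no longer matches the two likelihoods. The question raised in \cite{TB}, of which such models still give a geometric law, is not addressed here.

\end{document}
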